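# A Super-Exponential Lower Bound for Nearest-Neighbor Kinodynamic Planners with Exact State-based Steering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Completeness theorems for kinodynamic planners say that a solution is eventually found, but not when. We show that, with state-based steering, the wait can exceed every exponential of a polynomial in the inverse clearance. Our example is one fixed pendulum with torque and joint limits. Its goal is a ball of radius $\delta$, reached by a constant torque with clearance $\delta$. The planner samples uniformly and steers exactly from the $k$ Euclidean nearest vertices. The steering function must join nearby states whose discrete acceleration is admissible with a margin. This covers the second-order continuous interpolation SOC1 of Caron, Pham and Nakamura, as well as perfect steering. For an absolute constant $c>0$, small $\delta$ and $k\le\delta^{-c}$, with probability $1-O(\sqrt\delta)$ the planner needs more than
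$$\exp(\delta^{-\alpha})\ \text{ iterations},\qquad \alpha=\frac{c\log(1/\delta)}{\log\big(k\log(1/\delta)\big)}.$$
For fixed $k$, the exponent $\alpha$ tends to infinity as $\delta\to0$. On the same queries, $O(\delta^{-4})$ expected iterations suffice for SOC1 with parents chosen by radius, and for RRT with random controls.

## 1. Introduction

A randomized planner is *probabilistically complete* when its chance of missing an existing solution vanishes with the number of iterations. For geometric RRT, the usual proof also gives a running time: it places balls along a solution and waits for a sample in each [6]. In fixed dimension, this takes time polynomial in the inverse clearance.

Caron, Pham and Nakamura [1] carried the chain-of-balls argument over to kinodynamic planners that interpolate between states. Their condition, *second-order continuity*, ensures that states in consecutive balls can be joined by an admissible trajectory. They illustrated it on a pendulum, with an RRT that steers from the ten nearest vertices. One may hope to strengthen their theorem into a useful bound on running time, if necessary by improving the interpolation.

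We show that this is impossible for Euclidean nearest neighbors. On a fixed pendulum with joint limits, and for any fixed number of neighbors, the number of iterations grows faster than $\exp(\delta^{-A})$ for every constant $A$, where $\delta$ is both the control clearance and the goal radius (Section 3). This holds for every exact steering function with the local success property that second-order continuity provides, including one that finds a connection whenever there is one. Choosing parents by radius, or applying random controls, solves the same queries in polynomial time (Section 4).

## 2. Background

### 2.1. Randomized Planners

We study Algorithm 1 of [1]. The roadmap starts with one vertex $x_{\rm init}$. Each iteration draws a uniform sample $z$ from the state space $\mathcal X$. A routine PARENTS selects some vertices, and $\mathrm{STEER}(x,z)$ is called from each selected $x$. If a call succeeds, $z$ becomes a vertex. We record one successful $x$ as its parent, and call $(x,z)$ an *edge* of length $\|z-x\|$.

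### 2.2. Steering Methods

For one degree of freedom, write states as $x=(q,v)$ with $v=\dot q$. For two states, let $\Delta x=(\Delta q,\Delta v)$ be their difference and $\bar v$ their average velocity.

*State-based steering* seeks an admissible trajectory ending at the sample. The interpolation SOC1 of [1] applies the constant acceleration $\bar v\Delta v/\Delta q$ for the duration $\Delta q/\bar v$. It succeeds if this duration is positive and the motion is admissible. *Perfect steering* succeeds whenever some admissible trajectory joins the two states.

*Control-based steering* applies a chosen control at the parent and keeps whichever state results.

### 2.3. Previous works

Sensitivity to the metric has been observed since the early work on kinodynamic RRTs [2, 3], notably on the pendulum [4]. The closest work to ours is [1]. Its closing induction steers from a vertex near the reference solution, and therefore presupposes that PARENTS returns that vertex. We study what happens when other vertices compete with it.

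For control-based steering, Kunz and Stilman [5] proved that fixed time steps with best-input extension are incomplete. Kleinbort et al. [6] obtained exponentially decaying failure probability with random controls and durations. Finite-sample guarantees with exact steering, such as [7], use connections within a cost radius.

Other negative results concern different quantities. Geometric RRT converges to a suboptimal cost [8]. Pruning can prevent a planner from following a prescribed trajectory [9]. Covering a whole class of trajectories takes a tree exponential in the horizon [10]. The lower bounds of [11] for estimating reachable sets are polynomial in the inverse accuracy when dimension and horizon are fixed. We know of no published lower bound beyond polynomial for the planners considered here.

Our proof borrows three standard devices: Poisson sampling, as in [8]; penalized maximizers, in the spirit of Ekeland's principle [12]; and first-moment counting of lattice paths, as in [13].

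### 2.4. Terminology

Norms are Euclidean, logarithms are natural, and $B(x,r)$ is an open ball. A trajectory is *admissible* if it stays in $\mathcal X$ and respects the torque bound. It has *control clearance* $\delta$ if its torque stays at least $\delta$ away from that bound. The letter $C$ denotes absolute constants.

## 3. Lower Bound Theorem

### 3.1. System assumptions

Fix any $\tau\in(0,1]$ and consider the pendulum
$$\ddot q=u-\sin q,\qquad |u|\le\tau,\qquad \mathcal X=[-\tfrac14,\tfrac14]\times[-2,2],\qquad x_{\rm init}=(0,1).$$
Let $x_{\rm goal}$ be the state at which the constant torque $\tau-\delta$ reaches $q=\tau/8$. The goal region is $B(x_{\rm goal},\delta)$. The system is fully actuated and Lipschitz, and this solution is smooth with control clearance $\delta$, as required in [1]. Only the goal depends on $\delta$.

Along an admissible trajectory from $x_{\rm init}$, we have $d(v^2/2)/dq=u-\sin q$. Hence $q$ increases, $3/8\le v^2\le3/2$, and $|dv/dq|\le3$. Define the *deficit*
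$$D(q,v)=\tau q+\cos q-1-\tfrac12(v^2-1).$$
Then
$$D(x_{\rm init})=0,\qquad \frac{dD}{dq}=\tau-u\ge0. \tag{1}$$
Thus $D$ measures work that the actuator could have done and did not. We have $D(x_{\rm goal})=\delta\tau/8$ and $\|\nabla D\|\le2$ near the goal. For small $\delta$, the goal region therefore lies in
$$G=\{\tau/10\le q\le\tau/7,\ D\le3\delta\}.$$

### 3.2. Planner and interpolation assumptions

**Assumption 1 (Nearest neighbors).** PARENTS returns the nearest vertex to the sample, and possibly others among the $k$ nearest. The choice may depend on the past.

The following consequence is immediate:
$$\text{for every edge }(x,z),\quad B(z,\|z-x\|)\text{ contains fewer than }k\text{ vertices older than }z. \tag{2}$$

**Assumption 2 (Exactness).** When $\mathrm{STEER}(x,z)$ succeeds, it returns an admissible trajectory from $x$ to $z$.

**Assumption 3 (Local success).** There is a constant $\nu$ such that STEER succeeds from $x=(q,v)$ to $x+\Delta x$ whenever both states lie in $[-\frac15,\frac15]\times[\frac12,\frac32]$, $\Delta q>0$, and
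$$\Big|\,v\frac{\Delta v}{\Delta q}+\sin q\,\Big|\le\tau-\nu\|\Delta x\|.$$

Here $v\Delta v/\Delta q$ is the discrete acceleration of [1]. An exact interpolation that is second-order continuous on these pairs needs a torque within $O(\|\Delta x\|)$ of $v\Delta v/\Delta q+\sin q$. It therefore satisfies Assumption 3. In particular SOC1 does, and hence so does perfect steering. A fixed limit on the steering range only changes $\nu$.

### 3.3. Lower bound theorem

The idea is that an edge can only leave a neighborhood that the roadmap entered recently. If it waits, other vertices fill the ball in (2). Applied backwards along a solution, this forces many consecutive vertices to be born within a short time. By (1), they must also lie in a very thin strip. Such coincidences are too rare to make up a solution, even when all available length scales are used.

Put $c=10^{-6}$ and assume $k\le\delta^{-c}$. Throughout, $\delta$ is below a threshold depending only on $\tau$ and $\nu$. Set
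$$K=\lceil k\log^2(1/\delta)\rceil,\qquad \gamma=K^{-8},\qquad J=\Big\lfloor\frac{\log(1/\delta)}{200\log(1/\gamma)}\Big\rfloor,\qquad N=\exp(\delta^{-J/100}).$$
With $\alpha=c\log(1/\delta)/\log(k\log(1/\delta))$, the bound $\log(1/\gamma)\le24\log(k\log(1/\delta))$ gives
$$100\le J\le\log(1/\delta),\qquad \gamma^{J}\ge\delta^{1/200},\qquad J/100\ge\alpha. \tag{3}$$

Let samples arrive as a Poisson process of unit intensity on $\mathcal X\times(0,\infty)$. From now on, "time" refers to this clock, and $x_{\rm init}$ is born at time $0$. Let $\mathcal E$ be the event that at least $N$ samples arrive by time $N$, and that the samples arriving by then and $x_{\rm init}$ are pairwise at least $N^{-2}$ apart. Since $\mathcal X$ has area $2$, we have $\Pr(\mathcal E)=1-O(N^{-2})$.

A *test* has a fixed region $U$ and starts at a stopping time, or never. If it starts, its outcome is determined by the history at that time and by the later samples in $U$. It has *risk* $\varepsilon$ if its conditional probability of failing, given that history, is at most $\varepsilon$. A test that never starts does not fail.

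We use three lemmas, proved in Appendix A.

**Lemma 1.** *If $m$ tests of risk $\varepsilon$ have disjoint regions, they all fail with probability at most $\varepsilon^m$.*

A *probe* consists of:

- a size $S\in[N^{-3},1]$ that is an integer power of $4$;
- a unit vector $e$ whose angle in $(-\pi,\pi]$ is a multiple of $\gamma/100$;
- an apex $o\in(h/10)\mathbb Z^2$, where $h=K^2\gamma^2S$.

Its region is $U=B(o,5S/\gamma)$. It is *valid* if $U\subset\mathcal X$ and STEER succeeds on every pair in $U$ whose direction is within angle $\gamma/100$ of $e$. Take orthonormal coordinates $(s,y)$ with origin $o$ and $s$-axis along $e$, and put
$$\psi=s-\gamma|y|,\qquad Z=\{\psi>0,\ 2h<s\le3S\}.$$

**Lemma 2.** *To each valid probe one can attach at most $3\log N$ tests, with region $U$ and risk $e^{-K}$, having the following property. Suppose that $\mathcal E$ holds and none of these tests fails. If a vertex with $\psi\ge h/2$ and $s\le3S$ exists at a time $t\le N$, then $Z$ contains a vertex at time $t+K^4/(\gamma S^2)$.*

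**Lemma 3.** *Suppose that $\mathcal E$ holds. Let $(x,z)$ be an edge of length $\ell\le1$, born by time $N$, with $q(z)\le1/7$ and $v(z)\ge v(x)$. Suppose that no test fails for the valid probes with size in $(\gamma^3\ell/4,\gamma^3\ell]$ and region inside $B(x,\ell)$. Then no vertex of $B(x,\gamma^6\ell)$ was born more than $\gamma^{-8}\ell^{-2}$ before $z$.*

**Theorem 1.** *Consider the query of Section 3.1 and a uniformly sampling planner satisfying Assumptions 1–3. Let $\delta$ be sufficiently small in terms of $\tau$ and $\nu$, and let $k\le\delta^{-c}$.*

1. *The probability of reaching the goal region within $\exp(\delta^{-\alpha})$ iterations is at most $4\sqrt\delta$.*
2. *If STEER is SOC1, this probability is at most $\delta^{\alpha}$. This remains true if the planner may also try, at any time, to steer from any vertex to any goal state.*

*Proof.* We bound the probability that $G$ contains a vertex by time $N$.

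**Marked blocks.** Fix a power of two $\lambda\in[N^{-2}/2,1]$. There are at most $4\log N$ such values.

For each square $Q$ of the grid with mesh $\delta^{1/5}\lambda$, define an *alignment test*. It starts at the time $\sigma_Q$ when $Q$ first contains a vertex. Its region is the ball of radius $3J^3\lambda$ about the center of $Q$. It fails if, during $(\sigma_Q,\sigma_Q+\delta^{-1/10}\lambda^{-2}]$, this region receives $J$ samples with $v\ge1/2$ whose deficits lie in an interval of length $2\sqrt\delta\lambda$.

We can choose at most $\delta^{-1}$ intervals of length $4\sqrt\delta\lambda$ so that any such set of deficits lies in one of them. Since $|\partial D/\partial v|\ge1/2$, each interval corresponds to an area of at most $48J^3\sqrt\delta\lambda^2$ in the region. This area receives at most $\delta^{1/3}$ samples on average during the test. The test thus has risk $\delta^{J/3-1}$, which is larger than $e^{-K}$.

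Tile the plane with square *blocks* of side $L=10J^3\lambda$. Attach to a block the following tests, whenever their regions lie in the concentric square of side $3L$:

- the alignment tests for this $\lambda$;
- the tests of valid probes of size at least $\delta^{1/10}\lambda$.

By (3), there are at most $\delta^{-1/2}$ such squares $Q$ and at most $\delta^{-1/2}$ such probes. A block therefore has at most $\delta^{-1}\log N$ tests. Call it *marked* if one of them fails.

Call blocks *separated* if they are distinct and their grid coordinates agree modulo $3$. Apply Lemma 1 to each choice of one test per block. It shows that $m$ separated blocks are all marked with probability at most
$$(\delta^{J/3-2}\log N)^m\le p^m,\qquad p:=\delta^{J/4}.$$

Take $m=\lceil p^{1/4}/L\rceil$. Consider $m$ blocks met in order by a curve of length at most $1$ from $x_{\rm init}$. They are determined by $m$ integer displacement vectors, whose $\ell_1$-norms sum to at most $2/L+2m\le4mp^{-1/4}$. There are at most $(Cp^{-1/4})^{2m}$ such sequences. So some curve meets $m$ separated marked blocks with probability at most $(C\sqrt p)^m\le C\sqrt p$.

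There are nine residue classes of blocks. Hence, except with probability $C\sqrt p\log N$,
$$\text{for every }\lambda,\text{ every curve of length}\le1\text{ from }x_{\rm init}\text{ meets at most }9p^{1/4}/L\text{ marked blocks.} \tag{4}$$

**Regular edges.** Assume $\mathcal E$ and (4), and suppose that $G$ contains a vertex by time $N$. Let $x_0=x_{\rm init},x_1,\dots$ be the path of edges leading to it. Write $t_i$ for the birth time of $x_i$, $\ell_i=\|x_i-x_{i-1}\|$, and $i_-=\max(i-J,0)$. We have $\ell_i\ge N^{-2}$ and $\tau/10\le\sum_i\ell_i\le1$. By (1), the deficits along the path are nondecreasing and lie in $[0,3\delta]$.

Call edge $i$ *regular* if
$$\ell_j\le J^2\ell_i\ \text{ for }i_-<j\le i,\qquad\text{and}\qquad D(x_i)-D(x_{i_-})\le\sqrt\delta\,\ell_i.$$
Each $j$ belongs to at most $J$ of the ranges $(i_-,i]$. So edges violating the first condition have total length at most $J^{-1}\sum_j\ell_j$. Those violating the second have total length at most $3J\sqrt\delta$. Regular edges therefore have total length at least $\tau/20$.

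Associate edge $i$ with the value $\lambda\le\ell_i<2\lambda$ and with the block containing $x_i$. Because $q$ increases and slopes are at most $3$, the edges associated with one block have total length at most $5L$. By (4), edges associated with marked blocks have total length at most
$$180\,p^{1/4}\log N=180\,\delta^{J/16-J/100}\le\tau/40.$$
Consequently,
$$\text{regular edges with unmarked blocks have total length at least }\tau/40. \tag{5}$$

**Tracing an edge backwards.** Let $i$ be a regular edge with an unmarked block. We claim that
$$i<J\qquad\text{and}\qquad t_i\le\delta^{-1/10}\ell_i^{-2}. \tag{6}$$

First, Lemma 3 applies to each edge $j\in(i_-,i]$ with $\ell_j\ge\gamma^{7(J-1)}\ell_i$. Its deficit increment is at most $\sqrt\delta\ell_i\le\delta^{2/5}\ell_j$, and its angle increment is $\Delta q\ge\ell_j/4$. Thus
$$\Delta(v^2/2)\ge\tfrac67\tau\Delta q-\Delta D>0.$$
The probes required by the lemma have size at least $\gamma^{7J}\lambda\ge\delta^{1/10}\lambda$, and their regions lie within $4J^3\lambda$ of $x_i$. Their tests are attached to the block, so none fails.

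Start from $j=i$. Let $j'$ be the largest index in $(i_-,j)$ with $\ell_{j'}\ge\gamma^7\ell_j$, or let $j'=i_-$ if there is none. Then
$$\|x_{j'}-x_{j-1}\|\le J\gamma^7\ell_j<\gamma^6\ell_j/2,$$
and Lemma 3 gives $t_j-t_{j'}\le\gamma^{-8}\ell_j^{-2}$. Replace $j$ by $j'$ and repeat until $i_-$ is reached. There are at most $J$ rounds, so every edge used has length at least $\gamma^{7(J-1)}\ell_i$.

Let $Q$ be the grid square containing $x_{i_-}$. In the last round, its diameter is less than $\gamma^6\ell_j/2$, so all of $Q$ lies in $B(x_{j-1},\gamma^6\ell_j)$. We may therefore replace $t_{i_-}$ by $\sigma_Q\le t_{i_-}$ in that round. Summing,
$$t_i-\sigma_Q\le J\gamma^{6-14J}\ell_i^{-2}\le\delta^{-1/10}\ell_i^{-2}.$$

If $i\ge J$, the samples $x_{i-J+1},\dots,x_i$ all arrive during the alignment test of $Q$. By regularity, they lie in its region and their deficits differ by at most $2\sqrt\delta\lambda$. That test fails and marks the block, a contradiction. Hence $i<J$ and $\sigma_Q=0$, which proves (6).

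**Conclusion of the Proof.** The set $\{x\in\mathcal X: v\ge1/2,\ 0\le D\le3\delta\}$ has area at most $3\delta$. Except with probability $3\sqrt\delta$, it receives no sample before time $\delta^{-1/2}$. In that case (6) gives $\ell_i\le\delta^{1/5}$. The edges in (5) then have total length at most $J\delta^{1/5}<\tau/40$, a contradiction. The probability of reaching $G$ within $N$ iterations is thus at most
$$3\sqrt\delta+C\delta^{J/8-J/100}+O(N^{-2})\le3\sqrt\delta+\delta^{J/100}.$$
With (3), this proves the first statement.

Now let STEER be SOC1. Along a connection ending at angle $q'$, the torque is a constant plus $\sin q$, and is at most $\tau$ at $q'$. So $\tau-u\ge0.9(q'-q)$, and (1) gives $\Delta D\ge0.45(\Delta q)^2$. A connection from a vertex to a state of deficit at most $3\delta$ therefore has $\Delta q<3\sqrt\delta$.

It follows that $\ell_i\le\delta^{1/5}$ holds automatically, and the term $3\sqrt\delta$ disappears. Moreover, any vertex from which SOC1 reaches a goal state already belongs to $G$. Failed attempts to reach the goal leave the roadmap unchanged. This proves the second statement. ∎

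## 4. Parent selection and state-based steering in practice

### 4.1. Nearest neighbors

For fixed $k$, and more generally for $k=\delta^{-o(1)}$, the exponent $\alpha$ tends to infinity. The second part of Theorem 1 covers the planner of [1] under the Euclidean metric: SOC1, ten neighbors, and the steer-to-goal heuristic.

Using $O(\log i)$ neighbors at iteration $i$, as in [8], does not give a polynomial bound either. During the first $\exp(\Omega(\delta^{-c}))$ iterations, this rule satisfies Assumption 1 with $k=\lfloor\delta^{-c}\rfloor$, for which $\alpha\ge1/2$. With high probability it therefore needs $\exp(\Omega(\delta^{-c}))$ iterations.

### 4.2. Parents within a radius

**Proposition 1.** *Suppose that STEER is SOC1 and PARENTS returns every vertex within distance $\delta$ of the sample. For small $\delta$, the query of Section 3.1 is solved in $O_\tau(\delta^{-4})$ expected iterations.*

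*Proof.* Put $m=\lceil2/\delta\rceil$ and $\eta=\tau/(8m)\le\delta/16$. For $0\le i\le m$, let
$$B_i=\{v>0,\ |q-i\eta|\le\eta/4,\ |D-i\delta\eta|\le\delta\eta/4\}.$$
Then $x_{\rm init}\in B_0$, the set $B_m$ lies in the goal region, and each $B_i$ has area at least $\delta\eta^2/6$.

Points of $B_i$ and $B_{i+1}$ are less than $\delta$ apart. On their SOC1 interpolation, the mean of $\tau-u$ with respect to $q$ is $\Delta D/\Delta q\in[\delta/3,3\delta]$. The torque varies by at most $3\eta/2<\delta/3$, so the interpolation is admissible. Once $B_i$ contains a vertex, the next sample in $B_{i+1}$ becomes one. The expected total wait is at most $12m/(\delta\eta^2)$ iterations. ∎

The same proof applies when all vertices are tried, as happens during the first $k$ iterations of the full $k$-nearest rule. Hence $k=O_\tau(\delta^{-4})$ neighbors give success within $k$ iterations with probability at least $1/2$. The hypothesis $k\le\delta^{-c}$ of Theorem 1 is thus necessary, up to the value of $c$.

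### 4.3. Comparison with control-based steering

**Proposition 2.** *Consider the RRT that applies, at the vertex nearest to each uniform sample, a uniform constant torque in $[-\tau,\tau]$ for an independent uniform duration in $[0,1]$, keeping admissible motions. For small $\delta$, it solves the query of Section 3.1 in $O_\tau(\delta^{-4})$ expected iterations.*

*Proof.* Let $\kappa>0$ be a small constant. If the sample is within $\kappa\delta$ of $x_{\rm init}$, its nearest vertex is within $2\kappa\delta$ of $x_{\rm init}$. Suppose also that the torque and duration are within $\kappa\delta$ of those of the reference solution. By Grönwall's inequality, the motion is admissible and ends in the goal region. This has probability $\Omega_\tau(\delta^4)$ at each iteration, whatever the roadmap. ∎

## 5. Conclusion

On one fixed pendulum, exact steering from a bounded number of Euclidean nearest neighbors, under Assumptions 1–3, takes longer than any exponential of a polynomial in the inverse clearance. Perfect steering obeys the same lower bound, whereas a radius rule or random controls give polynomial time. A polynomial version of the theorem of [1] must therefore constrain the choice of parents as well as the interpolation.

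Our bound is asymptotic, and its constants are far too weak to predict the experiments of [1]. It concerns finite horizons, and does not decide whether these planners eventually solve the query for a fixed $\delta$.

## Appendix A. Proofs of the lemmas

### Proof of Lemma 1

Order the tests by starting time, breaking ties by index. The $j$-th starting time $\sigma$ is a stopping time, and the identity of the $j$-th test is known at $\sigma$. On $\{\sigma<\infty\}$, condition on the history up to $\sigma$ and on all later samples outside that test's region. This determines the outcomes of the first $j-1$ tests.

By the strong Markov property and independence on disjoint regions, the later samples inside the region still form a fresh Poisson process. So the $j$-th test fails with conditional probability at most $\varepsilon$. Induction on $j$ concludes. ∎

### Proof of Lemma 2

A dense wall of old vertices may initially allow only extremely short steps. We show that the available step length then grows geometrically, and becomes large before the level $\psi=h/2$ is reached.

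A *scale* is a power of four $R\in[N^{-3},S]$. There are at most $3\log N$ scales. For each, put
$$r_R=K^2\gamma R,\qquad g_R=\gamma r_R=\frac{hR}{S},\qquad \phi_R(\rho)=g_R\sqrt{\rho/r_R},\qquad T_R=\frac{2K^3}{\gamma R^2}.$$
The function $\phi_R$ is increasing and subadditive, $\phi_{4R}=2\phi_R$, and $r_R^2T_R=2/K$. We drop the subscript when the scale is $R$.

**One hop.** Let $c_0=1/4000$, and let $x$ be a vertex with $B(x,R)\subset U$. Suppose that a sample $X$ arrives with
$$R/4\le s(X)-s(x)\le R/2,\qquad |y(X)-y(x)|\le c_0\gamma R. \tag{A.1}$$
We claim that, just afterwards, some vertex $x'$ lies in $B(x+Re,R)$, that is,
$$s(x')-s(x)>\frac{\|x'-x\|^2}{2R}. \tag{A.2}$$

Suppose that no such vertex exists beforehand, and let $x+\Delta$ be the nearest vertex to $X$. Then $\langle\Delta,e\rangle\le\|\Delta\|^2/(2R)$, so
$$\|\Delta\|^2\le2\langle\Delta,X-x\rangle\le\tfrac12\|\Delta\|^2+2c_0\gamma R\|\Delta\|.$$
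Hence $\|\Delta\|\le4c_0\gamma R$. The direction from $x+\Delta$ to $X$ is within $25c_0\gamma<\gamma/100$ of $e$. By validity, $X$ becomes a vertex, and it satisfies (A.2).

**Leaders and stages.** Let $H_R(w)$ be the half-disc $\{\|x-w\|\le r_R,\ s(x)\ge s(w)\}$. At a given time, a vertex $w$ with $\psi(w)>0$ and $s(w)\le2h$ is a *leader of scale $R$* if:

- **(L1)** every vertex $x$ with $s(x)\le3S$ satisfies $\psi(x)\le\psi(w)+\phi_R(\|x-w\|)$;
- **(L2)** $H_R(w)$ contains at most $K$ vertices.

We run the following procedure until $Z$ contains a vertex. It begins when the triangle $\{\psi>0,\ s\le3S\}\subset U$ receives its first vertex. On $\mathcal E$, if this happens by time $N$ and outside $Z$, the vertex is a leader of every scale $R\le\min(S,N^{-2})$. Start a *stage* with this leader and its largest scale.

In a stage starting at time $t_0$ with leader $w$ and scale $R$, define
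$$\vartheta(x)=\frac{\psi(x)-\psi(w)-\phi(\|x-w\|)}{\phi(\|x-w\|)+20g},\qquad \theta(t)=\frac12+\frac{t-t_0}{2T}.$$
By (L1), vertices present at $t_0$ with $s\le3S$ have $\vartheta\le0$.

The stage ends at the first time $t'\in(t_0,t_0+T]$ when a vertex $w'$ is born with $s(w')\le3S$ and $\vartheta(w')>\theta(t')$. The next stage starts at once, with $w'$ and the largest scale at which it is a leader. Abandon the procedure if no such $w'$ appears, or if it is not a leader of a scale larger than $R$. Each scale is used at most once.

**The tests.** The test of scale $R$ starts with the stage of that scale. Call a sample $x\in U$ arriving at $t\in(t_0,t_0+T]$ *marginal* if
$$0\le\theta(t)-\vartheta(x)\le\frac{8}{20+\sqrt{\|x-w\|/r}}.$$
Divide $(t_0,t_0+T]$ into $2K$ equal slots. Take a grid of $R/8\times c_0\gamma R$ rectangles in the coordinates $(s,y)$. The test passes if the following hold during this interval:

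- **(T1)** every grid rectangle inside $B(w,R)$ receives a sample in every slot;
- **(T2)** $H_R(w)$ receives at most $K$ samples;
- **(T3)** no closed disc of radius $4r$ contains $K$ marginal samples.

Condition (T1) fails with probability at most $CK\gamma^{-1}\exp(-c_0K^2/8)$. Condition (T2) fails with probability at most $(C/K)^K$, since $r^2T=2/K$.

For (T3), each disc of radius $4r$ lies in $B(w+rj,5r)$ for some $j\in\mathbb Z^2$. The number of marginal samples in this ball is Poisson, with mean at most $C/(K\sqrt{1+\|j\|})$. So (T3) fails with probability at most
$$(C/K)^K\sum_{j\in\mathbb Z^2}(1+\|j\|)^{-K/2}.$$
The sum is bounded by an absolute constant. This is the purpose of the moving threshold $\theta$: the bound does not depend on $S/R$. For large $K$, the test has risk $e^{-K}$.

**A stage that passes its test ends in time.** Start from $w_0=w$. While $w_j\in H_R(w)$, its rectangle (A.1) contains a grid rectangle inside $B(w,R)$. By (T1), the next slot supplies a vertex $w_{j+1}$ related to $w_j$ by (A.2).

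These vertices have strictly increasing $s$. By (L2) and (T2), the half-disc holds at most $2K$ vertices during the interval. So some first $w_j$, with $j\le2K$, lies outside it. Then $\rho=\|w_j-w\|>r$ and $s(w_j)\le2h+r+2R\le3S$. Summing (A.2) and using Cauchy–Schwarz,
$$s(w_j)-s(w)\ge\frac{\rho^2}{4KR}\ge\frac{K\gamma\rho}{4}.$$
Thus
$$\psi(w_j)-\psi(w)\ge(K/4-1)\,g\rho/r>2\phi(\rho)+20g,$$
which says that $\vartheta(w_j)>1$. This vertex was born after $t_0$, and above the threshold. Hence $w'$ exists.

**The scale increases.** Suppose that $Z$ is still empty at $t'$. We have $\psi(w')>10g$ and $s(w')\le2h$. Since $g_S=h$, this forces $R<S$. We show that $w'$ is a leader of scale $4R$.

Write $\theta'=\theta(t')\in[1/2,1]$. Every other vertex $x$ with $s(x)\le3S$ has $\vartheta(x)\le\theta'<\vartheta(w')$. Therefore
$$\psi(x)-\psi(w')\le(1+\theta')\big[\phi(\|x-w\|)-\phi(\|w'-w\|)\big]\le\phi_{4R}(\|x-w'\|),$$
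which is (L1).

Next, let $x\ne w'$ be a vertex of $H_{4R}(w')$. Then $s(x)\le3S$, and
$$\psi(x)\ge\psi(w')-4g,\qquad \phi(\|x-w\|)\le\phi(\|w'-w\|)+2g.$$
Together with $\vartheta(w')>\theta'$, these give
$$\vartheta(x)>\theta'-\frac{8}{20+\sqrt{\|x-w\|/r}}>0.$$
So $x$ lies in the triangle and was born at a time $t_x\in(t_0,t')$. It did not end the stage, so $\vartheta(x)\le\theta(t_x)\le\theta'$. Thus $x$ is marginal, and (T3) gives (L2).

If no test fails, the procedure is therefore never abandoned, and it ends with a vertex in $Z$.

**The slow stages occur at low levels.** Consider a stage of scale $R$, before its end and while $Z$ is empty. Every vertex of the triangle has $\vartheta\le1$ and lies within $5h/\gamma$ of $w$. It follows that
$$\psi(x)\le\psi(w)+2\phi_R(5h/\gamma)+20g_R\le\psi(w)+25h\sqrt{R/S}. \tag{A.3}$$

We claim that a stage of scale $R<S$ has $\psi(w)\le33h\sqrt{R/S}$. When it starts, $w$ is not a leader of scale $4R$. Whether (L1) or (L2) fails, there is then another vertex $x$ with $s(x)\le3S$ and $\psi(w)\le\psi(x)+4g_R$. In the first stage, $\psi(x)\le0$ and the claim follows. In a later stage, the previous scale is at most $R/4$, so induction and (A.3) give
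$$\psi(w)\le\tfrac{58}{2}h\sqrt{R/S}+4hR/S\le33h\sqrt{R/S}.$$

During a stage with $R<S$, all vertices of the triangle thus have $\psi\le58h\sqrt{R/S}$. If one has $\psi\ge h/2$ at time $t$ and $Z$ is empty, the current scale is at least $S/116^2$. The remaining stages last at most
$$\sum_{R\ge S/116^2}T_R\le\frac{CK^3}{\gamma S^2}\le\frac{K^4}{\gamma S^2}.\qquad∎$$

### Proof of Lemma 3

Write $x=(q,v)$, and let $e_0$ be the unit direction of the edge, with angle $\beta\ge0$. Since $\Delta v\ge0$, we have $v\Delta v\le\Delta(v^2/2)\le(\tau-\sin q)\Delta q$. Hence
$$0\le v\tan\beta+\sin q\le\tau.$$
Let $S$ be the power of four in $(\gamma^3\ell/4,\gamma^3\ell]$. On $\mathcal E$, it is at least $N^{-3}$. Choose a probe direction $e$ with angle in $[\beta-\gamma/20,\beta-\gamma/25]$.

Every probe with this size and direction, and with region inside $B(x,10K\gamma^2\ell)$, is valid. Indeed, take a pair in its region, starting at $(q',v')$, whose direction $\beta'$ is within $\gamma/100$ of $e$. Then $\beta'\in[\beta-0.06\gamma,\beta-0.03\gamma]$. Since $K\gamma\to0$,
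$$-2\gamma\le v'\tan\beta'+\sin q'\le\tau-\gamma/100.$$
The pair has length at most $10\gamma^2$, so Assumption 3 applies for small $\delta$.

Suppose that $B(x,\gamma^6\ell)$ contains a vertex at a time $t$ more than $\gamma^{-8}\ell^{-2}$ before the birth of $z$. Take a probe with apex within $h/10$ of $x-he$. As $h>K^2\gamma^5\ell/4$, this vertex has $\psi\ge h/2$ and $s\le3S$. By Lemma 2, there is a vertex $w_1\in Z$ at time $t+K^4/(\gamma S^2)$. Put $w_0=x$. The definition of $Z$ gives
$$0<\|w_1-w_0\|\le4S/\gamma,\qquad \langle w_1-w_0,e\rangle\ge0.4\gamma\|w_1-w_0\|.$$

Repeat with an apex within $h/10$ of $w_1-he$, and so on. We obtain $k$ distinct vertices $w_1,\dots,w_k$, with consecutive ones satisfying the same inequalities. Since $k\le K$, all regions used lie in $B(x,10K\gamma^2\ell)$. The total time is at most
$$\frac{K^5}{\gamma S^2}\le16K^5\gamma^{-7}\ell^{-2}<\gamma^{-8}\ell^{-2}.$$
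So each application of Lemma 2 takes place before time $N$, and all $k$ vertices are older than $z$.

Summing the inequalities and using $\|e-e_0\|\le\gamma/20$, we get
$$0<\|w_j-x\|\le4K\gamma^2\ell<\gamma\ell/2,\qquad \langle w_j-x,e_0\rangle\ge0.35\gamma\|w_j-x\|.$$
Hence $\|w_j-x\|^2<2\ell\langle w_j-x,e_0\rangle$, which means that $w_j\in B(z,\ell)$ for $1\le j\le k$. This contradicts (2). ∎
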